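# The Worst-Case Total Change in Approximated MLC Segmentation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fluence matrix that a multileaf collimator (MLC) with independent rows delivers in time $c_0$ can take much longer under the interleaf collision constraint. We ask how much the matrix has to be changed, in the worst case, if the delivery time is limited to $c$ and no tolerances are prescribed for single entries. For $m$ rows and entries at most $L$, where $c\ge L$ and $L$ divides $c_0$, the worst average change per entry, as a fraction of $L$, is
$$\max_{R\in\{0,\dots,m\}}\frac{R(m-Rc/c_0)}{2m^2}$$
up to an error of $L/(2c_0)$. For fixed $c/c_0\ge 1/2$ it tends to $c_0/(8c)$ as $m$ and $c_0/L$ grow, and this limit is the same if the tongue-and-groove constraint is imposed as well. At equal delivery times the collision constraint adds at most $L/6$ per entry to the optimal total change, and this is sharp. We also give a bound in terms of the differences between adjacent rows, which is sharp up to a constant factor.

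**Keywords:** intensity modulated radiation therapy, multileaf collimator, interleaf collision constraint, worst-case analysis

## 1 Introduction

In intensity modulated radiation therapy, the fluence prescribed for a beam direction is given by a nonnegative integer matrix $A$. A multileaf collimator (MLC) produces it as a sum of homogeneous fields. Each row of a field is the opening between a left and a right leaf. Some collimators move their rows independently. Others have an interleaf collision constraint (ICC), which keeps a leaf from passing the opposite leaves of the adjacent rows. The minimal delivery time can be computed efficiently in both cases [1, 4, 8], and also if tongue-and-groove underdosage has to be avoided in addition to collisions [11].

To save time one may deliver an approximation of $A$. This was proposed for independent rows in [5] and extended to the ICC in [10]. Kalinowski [9] showed that an approximation with minimal total change for a given delivery time can be obtained from a minimum cost flow, and he plotted the resulting tradeoff curve for a test matrix. A related tradeoff for dynamic delivery is studied numerically in [2]. For general families of fields, the algorithm in [6] has an additive guarantee relative to the optimum.

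These results find or approximate the optimum of a given instance, but do not say how large it can be. We ask *how high the tradeoff curve can lie* for a matrix with entries at most $L$ that independent rows deliver in time $c_0$. We are not aware of earlier work on this question. For exact delivery, the ICC can multiply the time by the number $m$ of rows. For approximate delivery the loss turns out to be bounded independently of the size of the matrix.

Our main result (Theorem 1) determines the worst-case curve for every $m$, up to a shift of the delivery time by $L$. It assumes that $c\ge L$, that $L$ divides $c_0$, and that there are no tolerances for single entries. The worst case is taken over all numbers of columns. The upper bound uses only fields in which all openings have a common point. So, up to this shift, forbidding collisions between adjacent rows is as expensive in the worst case as forbidding them between all pairs of rows.

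The proofs use several known ideas: shifted partitions [7], partitions into parts of equal variation (see [3]), and monotone approximation of parts of a row (see [5, 12]). The lower bounds are weak duality arguments with disjoint paths, as in [8, 9].

Section 2 states the problem and Section 3 solves it. Section 4 treats the tongue-and-groove constraint, the comparison of the two collimator types at equal delivery times, and matrices with similar adjacent rows. Section 5 lists some remaining questions.

## 2 Problem formulation

For integers $k\le l$ we write $[k,l]=\{k,\dots,l\}$ and $[l]=[1,l]$, and we put $z^+=\max\{z,0\}$. The fluence matrix $A$ has size $m\times n$ and entries in $[0,L]$, where $L\ge1$. Leaf ends have *positions* in $[0,n]$, and column $j$ lies between the positions $j-1$ and $j$.

**Definition 1** (Shape matrix). A binary $m\times n$ matrix $S$ is a *shape matrix* if there are positions $x_i\le y_i$ $(i\in[m])$ such that

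1. $s_{ij}=1$ if and only if $x_i<j\le y_i$,
2. $[x_i,y_i]\cap[x_{i+1},y_{i+1}]\neq\emptyset$ for all $i\in[m-1]$.

We call $[x_i,y_i]$ the *opening* of row $i$. The second condition is the ICC, and it also applies to closed rows, that is, rows with $x_i=y_i$. In the notation of [9], $x_i=l_i$ and $y_i=r_i-1$.

**Definition 2** (Total change). For an integer $c\ge0$, let $TC(A,c)$ be the minimum of
$$\|A-B\|=\sum_{i,j}|a_{ij}-b_{ij}|$$
over all sums $B$ of at most $c$ shape matrices, with repetitions allowed. Let $TC_0(A,c)$ be the same minimum without the ICC.

Thus $TC(A,c)$ is the optimum of the problem **Approx-MinTC** of [9] when its bounds on the entries are not restrictive. With $a_{i0}=0$, put
$$v_i=\sum_{j=1}^n(a_{ij}-a_{i,j-1})^+,\qquad c_0(A)=\max_i v_i,\qquad V(A)=\sum_i v_i\le m\,c_0(A).$$
The minimal delivery time of $A$ without the ICC is $c_0(A)$, see [4].

The *levels* of $A$ are the binary matrices $A^\lambda$ $(\lambda\in[L])$ with ones where $a_{ij}\ge\lambda$. A *run* of a binary matrix is a maximal set of consecutive ones in a row. We identify the run in the columns $x+1,\dots,y$ with the interval $[x,y]$ of positions. We have $A=\sum_\lambda A^\lambda$, and $V(A)$ is the total number of runs in all levels.

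**Worst-TC.** Given $m$, $L$, $c_0$ and $c$, determine
$$W_m(L,c_0,c)=\sup\frac{TC(A,c)}{mnL},$$
where the supremum is over all $n$ and all $m\times n$ matrices $A$ with entries in $[0,L]$ and $c_0(A)\le c_0$.

The answer will be expressed by the function
$$\kappa_m(k)=\max_{R\in[0,m]}\frac{R(m-kR)}{2m^2}\qquad(k\ge0).$$
The terms for $R=r$ and $R=r+1$ are equal at $k=m/(2r+1)$. So $\kappa_m$ is the piecewise linear function through the points
$$\Big(0,\frac12\Big)\quad\text{and}\quad\Big(\frac m{2r+1},\ \frac{r(r+1)}{2m(2r+1)}\Big)\quad(r\in[0,m-1]),\tag{1}$$
and it vanishes for $k\ge m$. Its slopes lie between $-1/2$ and $0$. We have $\kappa_m(k)=(1-k)/2$ for $k\le1/2$, and completing the square gives
$$\frac1{8k}-\frac k{8m^2}\le\kappa_m(k)\le\frac1{8k}\qquad(k\ge1/2).\tag{2}$$

We need one consequence of the flow formulation. Extend $TC(A,\cdot)$ to real $c\ge0$ by linear interpolation.

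**Lemma 1.** *The function $TC(A,\cdot)$ is convex and nonincreasing. If $B$ is a random sum of $T$ shape matrices, then $TC(A,\mathbb ET)\le\mathbb E\|A-B\|$.*

*Proof.* By [9, Section 3], for integers $c$ the optimum of **Approx-MinTC** equals the value of a linear program in which $c$ occurs only on the right-hand side. Such a value is a convex function of $c$. Monotonicity is clear, and the last claim is Jensen's inequality. ∎

All approximations constructed for Theorems 1–3 have entries in $[0,L]$, and Lemma 1 also holds with these bounds. So these theorems remain true if $0\le b_{ij}\le L$ is required.

## 3 A solution of the problem Worst-TC

We begin with the upper bound. Positions $0=t_0\le t_1\le\dots\le t_{2K}=n$ divide the columns into $2K$ *strips*, where strip $e$ consists of the columns $j$ with $t_{e-1}<j\le t_e$. We call a strip *rising* if $e$ is odd and *falling* if $e$ is even.

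The *jump* of row $i$ at position $j\in[n-1]$ is $a_{i,j+1}-a_{ij}$. It is *wrong* if $t_{e-1}<j<t_e$ for some $e$, and the jump is negative for a rising strip $e$ or positive for a falling strip $e$. Let $d(j)=\min_e|j-t_e|$.

**Lemma 2.** *There is a sum $B$ of $KL$ shape matrices, with entries in $[0,L]$, such that*
$$\|A-B\|\le\sum_{(i,j)\text{ wrong}}|a_{i,j+1}-a_{ij}|\;d(j).\tag{3}$$

*Proof.* Let $a_1,\dots,a_w$ be the entries of a row in a nonempty rising strip, and let $h=\lceil w/2\rceil$. Put
$$b_u=\min\{a_u,\dots,a_h\}\ \ (u\le h),\qquad b_u=\max\{a_h,\dots,a_u\}\ \ (u\ge h).$$
This sequence is nondecreasing. The difference $|a_u-b_u|$ is at most the sum of the descents $(a_g-a_{g+1})^+$ between $u$ and $h$. The descent at $g$ is counted $g$ times if $g<h$ and $w-g$ times if $g\ge h$. In both cases this number is $\min\{g,w-g\}$. Treating falling strips symmetrically, we obtain a matrix $B$ satisfying (3).

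For $\beta\in[K]$ and $\lambda\in[L]$, let $S^{\beta,\lambda}$ have ones in the cells with
$$t_{2\beta-2}<j\le t_{2\beta}\quad\text{and}\quad b_{ij}\ge\lambda.\tag{4}$$
In each row these cells form a final segment of strip $2\beta-1$ together with an initial segment of strip $2\beta$, either of which may be empty. So every row has an opening containing $t_{2\beta-1}$, and $S^{\beta,\lambda}$ is a shape matrix. These $KL$ matrices add up to $B$. ∎

We now choose strips separately for each level, so that consecutive cuts are a fixed number of jumps apart.

**Lemma 3.** *For every integer $r\ge0$,*
$$TC\Big(A,\ L+\frac{V(A)}{2r+1}\Big)\le nL\,\frac{r(r+1)}{2(2r+1)}.$$

*Proof.* Put $N=2r+1$ and consider a level with $v$ runs. List the endpoints of all its runs, from all rows and with multiplicity, as $z_1\le\dots\le z_{2v}$. Put $z_e=0$ for $e\le0$ and $z_e=n$ for $e>2v$.

Choose a residue $\sigma$ modulo $2N$ uniformly at random, and cut at the positions $z_e$ with $e\equiv\sigma\pmod N$. The strip between $z_e$ and $z_{e+N}$ is rising if $e\equiv\sigma\pmod{2N}$ and falling otherwise. Start at the last index $e\le0$ with $e\equiv\sigma\pmod{2N}$, and stop at the first such index beyond $2v$. This gives $2K$ strips, where $K-1$ is the number of these indices in $[2v]$. Hence $\mathbb EK=1+v/N$.

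Every nonzero jump of the level has absolute value 1 and corresponds to one index $e\in[2v]$. Fix $e$, and let $g\in[0,N-1]$ be the residue of $e-\sigma$ modulo $N$. The jump can only be wrong in the strip between $z_{e-g}$ and $z_{e-g+N}$. Each $g$ arises from two values of $\sigma$, and they give this strip opposite types. So the jump is wrong for at most one of them. Moreover,
$$d(z_e)\le z_e-z_{e-g}\ \ (g\le r),\qquad d(z_e)\le z_{e+N-g}-z_e\ \ (g>r).$$
Therefore the expected value of the right-hand side of (3) is at most
$$\frac1{2N}\sum_{g=1}^r\sum_{e\in\mathbb Z}(z_{e+g}-z_{e-g})=\frac1{2N}\sum_{g=1}^r2gn=n\,\frac{r(r+1)}{2N}.$$

Apply Lemma 2 to each level, with 1 in place of $L$, and add the resulting matrices. The expected number of shape matrices is $L+V(A)/N$, so the claim follows from Lemma 1. ∎

Suppose that $c_0(A)\le c_0$. Since $V(A)\le mc_0$, Lemma 3 shows that
$$TC(A,L+kc_0)\le mnL\,\kappa_m(k)\tag{5}$$
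at all breakpoints $k>0$ in (1). Inequality (5) also holds for $k=0$: the distances from $A$ to the constant matrices with entries $0$ and $L$ add up to $mnL$, and both are deliverable in time $L$. By convexity and monotonicity, (5) holds for all $k\ge0$.

For the lower bound we use the following configurations.

**Definition 3** (Strand). Let $M$ be a binary matrix. A *strand of length* $P$ is given by columns $j_1<g_1<j_2<\dots<g_{P-1}<j_P$ and rows $i_1\le\dots\le i_P$. Its *positive cells* are $(i_p,j_p)$ for $p\in[P]$. Its *negative cells* are $(i,g_p)$ for $p\in[P-1]$ and $i\in[i_p,i_{p+1}]$. We require $M$ to be 1 in the positive cells and 0 in the negative cells.

**Lemma 4.** *If $M$ contains $f$ strands of length $P$ with pairwise disjoint sets of cells, then $TC(LM,c)\ge f(PL-c)$.*

*Proof.* Fix a strand. Suppose that a shape matrix exposes the positive cells with indices $p<p'$, but no negative cell in the columns $g_p,\dots,g_{p'-1}$. Row $i_p$ exposes column $j_p$ and not column $g_p$, so $y_{i_p}<g_p$.

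Now follow the strand. If $y_i<g_u$ and $(i+1,g_u)$ is one of these negative cells, then the ICC gives $x_{i+1}\le y_i<g_u$. As the cell is not exposed, $y_{i+1}<g_u$. The columns $g_u$ increase, so induction gives $y_{i_{p'}}<g_{p'-1}<j_{p'}$, a contradiction.

Hence a shape matrix exposes at most one more positive cell than negative cells. For a sum $B$ of at most $c$ shape matrices we obtain
$$\sum_{\text{positive}}(L-b_{ij})+\sum_{\text{negative}}b_{ij}\ge PL-c.$$
Adding these inequalities for the $f$ strands proves the claim. ∎

Let $P,q,R,s$ be positive integers with $q\le P$ and $RP\le mq$. We construct a binary matrix $M$ with $n=(2P-1)s$ columns. The columns form *blocks* $1,\dots,P$ of width $s$, separated by *gaps* of width $s$. Write down the sequence $1,\dots,P$ repeated $R$ times, and call each repetition a *round*. Give the first $q$ terms to row 1, the next $q$ terms to row 2, and so on until the sequence is exhausted. Each row has ones exactly in the blocks it receives. These blocks are distinct because $q\le P$. Thus
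$$c_0(LM)\le qL,\qquad V(LM)=RPL.$$

Each round and each $o\in[s]$ define a strand of length $P$. It uses the $o$-th column of every block and gap, and $i_p$ is the row that receives the term $p$ of the round.

These strands are disjoint. This is clear for different values of $o$ and for positive cells. A round uses a negative cell in row $i$ and in the gap after block $p$ only if row $i$ receives its term $p$ or $p+1$. If two rounds did so, row $i$ would receive two terms at distance at least $P-1$ in the sequence. This forces $q=P$, but then each round occupies its own row. Lemma 4 now gives
$$TC(LM,c)\ge Rs\,(PL-c).\tag{6}$$

**Example 1.** For $m=P=3$, $q=R=2$ and $s=1$, the matrix and its two strands are
$$M=\begin{pmatrix}1&0&1&0&0\\1&0&0&0&1\\0&0&1&0&1\end{pmatrix},\qquad
\begin{pmatrix}+_1&-_1&+_1&-_1&\cdot\\+_2&-_2&\cdot&-_1&+_1\\ \cdot&-_2&+_2&-_2&+_2\end{pmatrix}.$$
Independent rows deliver $M$ in time 2. With the ICC, $TC(M,c)=2(3-c)$ for $c\le3$. The lower bound is (6), and it is attained by delivering $c$ of the three nonzero columns.

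Let $c_0=qL$ and $R\in[m]$. Take $s=1$ and $P=\lfloor mq/R\rfloor\ge q$, so that $(P+1)L>mc_0/R$. If $c\le PL$, then (6) gives
$$W_m(L,c_0,c)\ge\frac R{2m}\Big(1-\frac c{PL}\Big)\ge\frac R{2m}\Big(1-\frac{c+L}{(P+1)L}\Big)\ge\frac R{2m}\Big(1-\frac{R(c+L)}{mc_0}\Big).$$
If $c>PL$, the last expression is negative and is trivially a lower bound. Maximizing over $R$ and using (5), we arrive at the main result.

**Theorem 1.** *Let $c\ge L$, and let $c_0$ be a positive multiple of $L$. Then*
$$\kappa_m\Big(\frac{c+L}{c_0}\Big)\le W_m(L,c_0,c)\le\kappa_m\Big(\frac{c-L}{c_0}\Big).$$
*In particular, $|W_m(L,c_0,c)-\kappa_m(c/c_0)|\le L/(2c_0)$. The upper bound does not require $L$ to divide $c_0$.*

Table 1 lists some values. The ICC is void for a single row, so $\kappa_1(k)=(1-k)^+/2$ also describes the worst case for any number of independent rows. Thus, for large $c_0/L$, the ICC does not affect the worst case as long as $c\le c_0/2$. Beyond that point, the straight line for independent rows is replaced by a polygon that approaches the hyperbola $1/(8k)$ as $m$ grows.

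| $k=c/c_0$ | $m=1$ | $m=2$ | $m=3$ | $m=10$ | $m\to\infty$ |
|---|---|---|---|---|---|
| 1/2 | 1/4 | 1/4 | 1/4 | 1/4 | 1/4 |
| 1 | 0 | 1/8 | 1/9 | 1/8 | 1/8 |
| 2 | 0 | 0 | 1/18 | 3/50 | 1/16 |
| 4 | 0 | 0 | 0 | 3/100 | 1/32 |

Table 1: Values of $\kappa_m(k)$.

## 4 Further bounds

**The tongue-and-groove constraint.** A decomposition of $B$ satisfies the *tongue-and-groove constraint* (TGC) if, for adjacent rows $i$ and $i'$, the inequality $b_{ij}\le b_{i'j}$ implies $s_{ij}\le s_{i'j}$ for each of its shape matrices. The decomposition (4) has this property. It can be lost in Lemma 3, where different levels use different strips. We therefore use one system of strips for the whole matrix.

**Theorem 2.** *Let $K=\lfloor c/L\rfloor\ge2$. In time $O(mn+n^2)$ one can compute a matrix $B$ that has a decomposition with ICC, TGC and delivery time at most $c$, and that satisfies*
$$\|A-B\|\le V(A)\max_{s=0,1,\dots}s\Big(1-\frac{2s(K-1)}n\Big)\le\frac{n\,V(A)}{8(K-1)}.\tag{7}$$

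*Proof.* Put $\rho=(K-1)/n$ and choose a real number $0\le\theta<1$ uniformly at random. Assign column $j$ to the strip with number
$$1+\lfloor2(\rho(j-1)+\theta)\rfloor\in[2K].$$
Fix a nonzero jump at position $j$ and an integer $t\ge1$. If the jump is wrong and $d(j)\ge t$, then the $2t$ columns $j-t+1,\dots,j+t$ lie in one strip, whose type is determined by the sign of the jump. This has probability at most $(1/2-(2t-1)\rho)^+$. The sum of these probabilities over $t\ge1$ is $\max_s(s/2-\rho s^2)$. The absolute values of all jumps add up to at most $2V(A)$. So the expected value of the bound (3) is at most the middle term of (7), which is at most $V(A)/(8\rho)$.

As $\theta$ varies, each column changes its strip at most twice, so there are $O(n)$ partitions. After summing the positive and the negative jumps at each position over all rows, we can evaluate (3) in time $O(n)$ per partition. For the best partition, Lemma 2 constructs $B$ in time $O(mn)$. ∎

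The form of (7) is optimal, even without the TGC. The matrices in (6) have $n<2Ps$, so for every $s$ they satisfy
$$TC(LM,c)\ge V(LM)\,s\Big(1-\frac{2sc}{nL}\Big).$$
Moreover, for $c>2L$ Theorem 2 gives
$$\frac{\|A-B\|}{mnL}\le\frac{c_0(A)}{8(c-2L)}.$$
Together with Theorem 1 and (2), this yields the following.

**Corollary 1.** *Let $m\to\infty$ and $c_0/L\to\infty$, with $c/c_0\to k\ge1/2$. Then the worst-case value of the total change divided by $mnL$ tends to $1/(8k)$, whether or not the TGC is imposed in addition to the ICC.*

Here $L$ need not divide $c_0$, since for the lower bound we can round $c_0$ down to a multiple of $L$.

**Equal delivery times.** The shift by $L$ in Theorem 1 matters if $c/L$ is small. The next bound has no shift.

**Lemma 5.** *If $c\ge L$ is an integer, then $TC(A,c)\le nL\,V(A)/(6c)$.*

*Proof.* Choose a real number $0\le\theta<1$ and a residue $\sigma$ modulo $L$, independently and uniformly. For $t\in[0,c-1]$, assign the real point $n(t+\theta)/c$ to the level $\lambda\equiv t+\sigma\pmod L$. The points of one level form a grid with spacing $g=nL/c\le n$ and uniformly random offset. So a real interval of length $\ell$ between $0$ and $n$ misses them with probability $(1-\ell/g)^+$. Round every point to the nearest position and call the result an *anchor*.

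Consider a run $[x,y]$ of length $s=y-x$, at distance $\delta$ from the nearest anchor of its level. Delete the run if $\delta>s$, and otherwise extend it to that anchor. In each row of each level, take the union of the resulting runs. Every run of the new level contains an anchor, and distinct runs in a row contain disjoint sets of positions. Assign each run to one of its anchors. For each anchor, form the shape matrix that exposes the runs assigned to it and is closed at the anchor in all other rows. This uses $c$ shape matrices, and the total change is at most the sum of $\min\{s,\delta\}$ over all original runs.

If $\delta>t$ for an integer $t\ge0$, then no point of the level lies strictly between $x-t-\frac12$ and $y+t+\frac12$. The part of this interval between $0$ and $n$ has length at least $\min\{n,\,s+t+\frac12\}$. Since $n\ge g$,
$$\mathbb E\min\{s,\delta\}\le\sum_{t=0}^{s-1}\Big(1-\frac{s+t+1/2}g\Big)^+=\max_{u\in[0,s]}\Big(u-\frac{su+u^2/2}g\Big)\le\max_{u\ge0}\Big(u-\frac{3u^2}{2g}\Big)=\frac g6.$$
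There are $V(A)$ runs, and the claim follows. ∎

**Theorem 3.** *For every $m\times n$ matrix $A$ with entries in $[0,L]$ and every integer $c\ge0$,*
$$TC(A,c)\le TC_0(A,c)+\frac{mnL}6.$$
*Equality occurs for some $A$ whenever $m$ is even, $3$ divides $n$, and $c=L$. For fixed $m$, the supremum of $(TC(A,c)-TC_0(A,c))/(mnL)$ over all $n$ and $A$ tends to $\lfloor m^2/4\rfloor/(2m^2)$ as $c/L\to\infty$.*

*Proof.* Let $B_0$ be an optimal approximation without the ICC. Truncating its entries at $L$ increases neither $c_0(B_0)$ nor $\|A-B_0\|$. So we may assume that its largest entry $L'$ is at most $\min\{L,c\}$. By the triangle inequality,
$$TC(A,c)\le TC_0(A,c)+TC(B_0,c).$$
If $B_0=0$, the last term vanishes. Otherwise Lemma 5, applied with $L'$ and $V(B_0)\le mc$, bounds it by $mnL'/6$. For equality use (6) with $P=2$, $q=1$, $R=m/2$ and $s=n/3$, and note that $TC_0(LM,L)=0$.

For $c\ge L$, Theorem 1 also gives $TC(B_0,c)\le mnL\,\kappa_m(1-L/c)$. Its lower bound with $c_0=L\lfloor c/L\rfloor$ concerns matrices with $TC_0(A,c)=0$. Both normalized bounds tend to $\kappa_m(1)=\lfloor m^2/4\rfloor/(2m^2)$. ∎

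**Similar adjacent rows.** The matrices in (6) can change completely from one row to the next. To measure such changes, put
$$Y(A)=\sum_{i=1}^{m-1}\sum_{j=1}^n|a_{i+1,j}-a_{ij}|.$$
In the next theorem the approximation may have entries larger than $L$.

**Theorem 4.** *Let $c_0=c_0(A)$ and let $k$ be a positive integer. Then*
$$TC(A,kc_0)\le\sqrt{2mn\,c_0\,Y(A)/k}.$$
*For all $k$ and $L$ and every positive multiple $c_0$ of $L$, there are matrices with $c_0(A)=c_0$ and arbitrarily small positive $Y(A)/(mn)$ for which the left-hand side is at least $1/8$ of the right-hand side.*

*Proof.* Put $Y=Y(A)$ and $X=mnc_0/k$. If $Y=0$, all rows are equal and $TC(A,c_0)=0$, so assume $Y>0$.

Let $h$ be odd. Divide the rows into groups of $h$ consecutive rows, the last group possibly smaller. Replace all rows of a group by a middle row of that group. Each difference between adjacent rows is counted at most $(h-1)/2$ times, so this costs at most $(h-1)Y/2$. Each middle row is a sum of at most $c_0$ nonempty openings, which we number by $t=1,2,\dots$.

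For $u\in[k]$, let $\alpha_u$ be a position nearest to $(u-\frac12)n/k$. A nonempty opening contains two consecutive positions, so its distance from some $\alpha_u$ is at most $n/(2k)$. We use one shape matrix for each pair $(t,u)\in[c_0]\times[k]$. In each group, give opening $t$ to the shape $(t,u)$ with the nearest $\alpha_u$. Extend this opening to $\alpha_u$ in those rows of the group that are adjacent to another group. In groups where the shape $(t,u)$ receives no opening, close it at $\alpha_u$. The ICC holds. There are at most $m/h$ boundaries between groups, and each costs at most $c_0n/k$.

Put $h^*=\sqrt{2X/Y}$ and choose an odd $h\ge1$ with $|h-h^*|\le1$. The total change is at most
$$\frac{(h-1)Y}2+\frac Xh=Yh^*+\frac Y2\Big(\frac{(h-h^*)^2}h-1\Big)\le\sqrt{2XY}.$$

For the lower bound let $p=c_0/L$ and take any $h\ge2p$. Arrange $2k$ clusters of $2p-1$ columns, separated by gaps of $h$ columns, so that $n\le4kh$. Take $2k$ groups of $h$ rows, so that $m=2kh$. In group $\nu$, let $M$ have ones exactly in the columns $1,3,\dots,2p-1$ of cluster $\nu$. Then $A=LM$ satisfies $c_0(A)=pL$ and $0<Y(A)\le2pLm/h$. So $Y(A)/(mn)\to0$ as $h\to\infty$, and the upper bound is at most $4mpL$.

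For $u\in[h]$, form a strand that passes through cluster $\nu$ in the $u$-th row of group $\nu$, and descends to the next group in the $u$-th column of the following gap. These are $h$ disjoint strands of length $2kp$. Lemma 4 gives
$$TC(A,kc_0)\ge h(2kpL-kpL)=mpL/2.$$
This is at least $1/8$ of the upper bound. ∎

## 5 Summary and discussion

For $c\ge L$ and $c_0$ divisible by $L$, we determined the worst-case tradeoff between delivery time and total change under the ICC for every number of rows, up to a shift of the delivery time by $L$. At equal delivery times the constraint costs at most one sixth of the maximal intensity per bixel. For many rows and large $c/L$ the sharp constant tends to one eighth. In that limit the worst case of Corollary 1 is matched by monotone approximation in vertical strips, which also avoids tongue-and-groove underdosage.

These are worst-case statements, and for a given matrix the flow algorithm of [9] can do much better. They also control only the average change. Narrow tolerances for single entries can make the problem infeasible: by (6) with $q=R=s=1$ and $P=m$, zero tolerance can force the delivery time $mc_0$. We leave three questions open.

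1. What is the exact value of $W_m(L,c_0,c)$ for small $c/L$, where the shift in Theorem 1 is significant?
2. Is $\kappa_m$ still the limiting worst-case curve under the TGC when $m$ is fixed? Theorem 2 and the lower bound of Theorem 1 show this at the points $k=m/(2R)$ with $R\in[m]$.
3. What is the best constant in Theorem 4?

## References

[1] D. Baatar, H.W. Hamacher, M. Ehrgott and G.J. Woeginger. "Decomposition of integer matrices and multileaf collimator sequencing". In: *Discr. Appl. Math.* 152 (2005), pp. 6–34.

[2] D. Craft and M. Balvert. "Fast approximate delivery of fluence maps: the single map case". arXiv:1608.02842, 2016.

[3] R.A. DeVore. "Nonlinear approximation". In: *Acta Numerica* 7 (1998), pp. 51–150.

[4] K. Engel. "A new algorithm for optimal multileaf collimator field segmentation". In: *Discr. Appl. Math.* 152 (2005), pp. 35–51.

[5] K. Engel and A. Kiesel. "Approximated matrix decomposition for IMRT planning with multileaf collimators". In: *OR Spectrum* 33 (2011), pp. 149–172.

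[6] C. Engelbeen, S. Fiorini and A. Kiesel. "A closest vector problem arising in radiation therapy planning". arXiv:0907.0138, 2009.

[7] D.S. Hochbaum and W. Maass. "Approximation schemes for covering and packing problems in image processing and VLSI". In: *J. ACM* 32 (1985), pp. 130–136.

[8] T. Kalinowski. "A duality based algorithm for multileaf collimator field segmentation with interleaf collision constraint". In: *Discr. Appl. Math.* 152 (2005), pp. 52–88.

[9] T. Kalinowski. "A minimum cost flow formulation for approximated MLC segmentation". In: *Networks* 57 (2011), pp. 135–140.

[10] T. Kalinowski and A. Kiesel. "Approximated MLC shape matrix decomposition with interleaf collision constraint". In: *Algorithmic Operations Research* 4 (2009), pp. 49–57.

[11] S. Kamath, S. Sahni, J. Palta, S. Ranka and J. Li. "Optimal leaf sequencing with elimination of tongue-and-groove underdosage". In: *Phys. Med. Biol.* 49 (2004), pp. N7–N19.

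[12] A. Kiesel and T. Gauer. "Approximated segmentation considering technical and dosimetric constraints in intensity-modulated radiation therapy with electrons". arXiv:1005.0898, 2010.
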